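# A characterization of gradient exchange processes by local incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

Malinvaud's "M70" exchange process normalizes each agent's utility gradient and projects the result on the feasible directions. We show that this construction is forced by incentives. Consider symmetric rules that assign instantaneous trades to any number of agents, for any net inflow of $m\ge2$ private commodities. Such a rule is continuously differentiable, consistent across subgroups, locally strategy-proof and, without inflow, at rest exactly when marginal rates of substitution agree, if and only if it is a weighted M70 process with the Euclidean norm replaced by a suitable $C^2$ convex homogeneous function. Continuity can replace differentiability under a sensitivity condition. A second theorem uses closed economies only. Among regular mechanisms in which a common signal clears the markets, through a response function that does not depend on the number of agents, only the unweighted processes of this family are locally strategy-proof. We also find the member of the family, unique up to speed, that treats commodities alike and is independent of their units of measurement.

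## 1. Introduction

Many differential systems lead an exchange economy to a Pareto efficient allocation while making every agent better off. Looking for a reason to prefer some of them, d'Aspremont and Tulkens (1980) derived two processes of Malinvaud (1970–1971, 1972), which they called M70 and MDP, from the gradient projection method. This leaves open why an economy should follow that method at all. Our aim is to deduce it from requirements that mention neither a welfare function nor a projection.

The main requirement is *local strategy-proofness*: no agent can raise the current growth rate of his utility by misreporting his marginal utilities. By itself it is not enough, as the examples in Section 7 show. We combine it with either of two forms of decentralization. The first is *consistency*: a subgroup that applies the rule to its own net receipts reproduces the trades of its members. The second is *market clearing*: agents respond to a common signal, which is determined by the balance of trades alone. Under the regularity, symmetry and nondegeneracy conditions stated below, each combination leads to

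$$
\dot x_i=\beta_i\left(\nabla h(\nabla u_i)-\frac{\sum_j\beta_j\nabla h(\nabla u_j)}{\sum_j\beta_j}\right), \tag{1}
$$

where $h$ is convex and homogeneous of degree one, and the weights $\beta_i$ are positive (and equal, in the second case). M70 is the case of equal weights and $h(v)=\|v\|$. Individual monotonicity and convergence are consequences of the conditions.

Local incentives have been studied since Drèze and de la Vallée Poussin (1971), and for private goods by Schoumaker (1979). For public goods, Green and Laffont (1978) and Fujigaki and Sato (1981) constructed locally strategy-proof procedures. Laffont and Maskin (1983) and Champsaur and Rochet (1983) characterized large classes of them. On the static side, Hurwicz (1972) showed the conflict between strategy-proofness, efficiency and individual rationality. Hagerty and Rogerson (1987) and Barberà and Jackson (1995) were led to posted prices and to trade in fixed proportions. Consistency in economies with outside trade has been used to characterize the Walrasian correspondence (van den Nouweland et al. 1996), and so have market-clearing messages (Sonnenschein 1974).

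It is not new that formula (1) elicits the truth. The gradient of a convex homogeneous function is a proper scoring rule (McCarthy 1956). If commodities are read as states of nature, (1) is the competitive scoring rule of Kilgour and Gerchak (2004), in the weighted form of Lambert et al. (2008). The uniqueness theorem of the latter paper is the closest earlier result known to us. It assumes given wagers and invariance under the splitting of a wager. It also assumes "normality": when one agent changes his report, the other agents' expected payoffs must move against his, whatever probability is used to evaluate them. We make no such assumption on the incidence of a report. Consistency by itself lets a group divide its receipts in a nonlinear way that depends on all its reports. The main work below is to show that incentives rule this out, and that fixed weights exist.

Section 2 states the conditions, and Section 3 describes the processes (1). The two characterizations are proved in Sections 4 and 5. Section 6 applies the first one to M70 and MDP, and derives a third process that needs no choice of units.

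## 2. Incentive and consistency conditions for a pure exchange economy

There are $m\ge2$ private commodities, indexed by $k$. Let $\Omega$ be the open positive orthant of $\mathbb R^m$, and put

$$
e=(1,\dots,1),\qquad V=\{v\in\Omega\mid v\cdot e=1\},\qquad E=\{\xi\in\mathbb R^m\mid \xi\cdot e=0\}.
$$

Open subsets of $V$ are understood in the relative topology.

An economy has $n\ge2$ agents and resources $\omega\in\Omega$. Its feasible set is $\mathring X=\{x\in\Omega^n\mid\sum_ix_i=\omega\}$. When we discuss trajectories, we assume:

(i) each utility function $u_i$ is $C^2$ and strictly concave on $\Omega$;

(ii) $\nabla u_i$ takes its values in $\Omega$;

(iii) $u_i(x_i)\to-\infty$ along any sequence in $\mathring X$ on which a coordinate of $x_i$ tends to zero.

An allocation in $\mathring X$ is then Pareto efficient exactly when the vectors $\nabla u_i(x_i)$ are all proportional.

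At a given instant, agent $i$ is described by a *report* $v_i\in\Omega$ of his utility gradient and by a public *characteristic* $c_i$. The latter belongs to an arbitrary nonempty set $C$; it may be, for instance, his current holdings. A *list* is a finite sequence $L=((c_i,v_i))_{i=1}^n$ with $n\ge2$, repetitions being allowed.

A *rule* $f$ associates with every list $L$ and every net inflow $z\in\mathbb R^m$ trades $f_i(L,z)\in\mathbb R^m$ such that

$$
\sum_i f_i(L,z)=z.
$$

The exchange process generated by the rule is $\dot x_i=f_i(L,0)$, with $v_i=\nabla u_i(x_i)$. Nonzero inflows describe the situation of a subgroup that trades with the rest of the economy. Since trades are velocities, they are not restricted in sign or size.

We consider the following conditions.

**(A1) Continuity.** For fixed characteristics, $f$ is continuous in $(v_1,\dots,v_n,z)$.

**(A2) Symmetry.** Reordering a list reorders the trades in the same way. In particular, agents with the same characteristic and the same report receive the same trade.

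**(A3) Consistency.** If $L_J$ is the sublist formed by a set $J$ of at least two agents, then
$$
f_i\Big(L_J,\sum_{j\in J}f_j(L,z)\Big)=f_i(L,z)\qquad\forall\, i\in J.
$$

**(A4) Local strategy-proofness.** If $L'$ differs from $L$ only in the report of agent $i$, whose report in $L$ is $v_i$, then $v_i\cdot f_i(L,z)\ge v_i\cdot f_i(L',z)$ for every $z$.

**(A5) Efficiency of equilibria.** All trades $f_i(L,0)$ vanish if and only if all reports in $L$ are proportional.

We say that $f$ is $C^1$ if it is continuously differentiable in $(v_1,\dots,v_n,z)$. For rules that are only continuous we use one more condition. It asks that, over some range of reports, different reports never lead to equal division.

**(A6) Sensitivity.** There are $c_0\in C$ and a nonempty open set $U\subset V$ such that $f_1((c_0,v),(c_0,w),z)\ne z/2$ for all distinct $v,w\in U$ and all $z$.

We do not assume that the rule is ordinal, that is, unaffected by the length of the reported gradients.

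## 3. The gradient projection rules

Call $h:\Omega\to\mathbb R$ a *normalizing function* if it is $C^1$, convex and positively homogeneous of degree one, and if $g=\nabla h$ is one-to-one on $V$. Then $g$ is homogeneous of degree zero, and

$$
v\cdot g(v)=h(v)\ge v\cdot g(w),\quad\text{with equality only if $v$ and $w$ are proportional.} \tag{2}
$$

Indeed, the inequality follows from convexity and Euler's identity. In the case of equality, $v$ minimizes $v'\mapsto h(v')-v'\cdot g(w)$, so that $g(v)=g(w)$.

Given such an $h$ and a function $\beta:C\to(0,\infty)$, write $\beta_i=\beta(c_i)$. The associated *gradient projection rule* is

$$
f_i(L,z)=\beta_i\,\big(g(v_i)-s\big),\qquad s=\frac{\sum_j\beta_jg(v_j)-z}{\sum_j\beta_j}. \tag{3}
$$

The name has the following justification. By (2), $g(v_i)$ maximizes $v_i\cdot a$ over the convex set
$$
K=\{a\in\mathbb R^m\mid v\cdot a\le h(v)\ \ \forall\, v\in\Omega\}.
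$$
It is thus agent $i$'s direction of steepest ascent when $K$ plays the role of the unit ball. The trades (3) are the orthogonal projection of $(\beta_ig(v_i))_i$ on the set $\{y\mid\sum_iy_i=z\}$, for the squared norm $\sum_i\|y_i\|^2/\beta_i$.

The rule does not change if a linear function is added to $h$, or if $(\beta,h)$ is replaced by $(t\beta,h/t)$ with $t>0$.

**Lemma 1** *Every gradient projection rule satisfies (A1)–(A6). It is also individually monotone: $v_i\cdot f_i(L,0)>0$ for every $i$, unless all reports are proportional.*

**Proof** (A1) and (A2) are clear. (A3) holds because, for any subgroup, $s$ is the only vector that gives the subgroup its total. (A5) and (A6) follow from the injectivity of $g$ on $V$.

The part of $f_i$ that depends on $v_i$ is $\beta_i(1-\beta_i/\sum_j\beta_j)\,g(v_i)$, so (2) gives (A4). Finally,
$$
v_i\cdot f_i(L,0)=\frac{\beta_i}{\sum_j\beta_j}\sum_j\beta_j\big(h(v_i)-v_i\cdot g(v_j)\big),
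$$
and (2) applies again. ■

The usual Lyapunov argument, which d'Aspremont and Tulkens apply to M70, extends to the whole family.

**Proposition 1** *Assume (i)–(iii), and let each $\beta_i$ be a positive continuous function of $x_i$. From every $x^0\in\mathring X$ the process (1) has a solution. Every maximal solution is defined on $[0,\infty)$ and converges to a Pareto efficient allocation. The solution is unique if $h$ is $C^2$ and the weights are $C^1$.*

**Proof** The vector field is continuous, and it is locally Lipschitz under the last assumptions. This gives local existence, and uniqueness where claimed.

By Lemma 1, solutions remain in $\{x\in\mathring X\mid u_i(x_i)\ge u_i(x_i^0)\ \forall\, i\}$, which is compact by (iii). They therefore exist for all $t\ge0$, and each utility increases to a finite limit.

The derivative of $\sum_iu_i$ along a solution is a continuous nonnegative function of the allocation, with a finite integral over time. It must vanish at some accumulation point $x^*$, which is efficient by Lemma 1. Any other accumulation point gives the same utilities as $x^*$. By strict concavity, the midpoint of the two would dominate $x^*$. Hence $x^*$ is the limit. ■

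## 4. Consistent strategy-proof processes as gradient processes

**Theorem 1**

*(a) A rule satisfies (A1)–(A6) if and only if it is a gradient projection rule.*

*(b) A rule is $C^1$ and satisfies (A2)–(A5) if and only if it is a gradient projection rule whose normalizing function is $C^2$.*

The proof turns on what happens to an agent when an identical agent misreports slightly. By consistency, the misreport acts on him as a change in the inflow. We deduce that a change in the inflow that has no value to him leaves the value of his own trade unchanged (Lemma 5). Since this holds for many reports at once, inflows must be shared in fixed proportions.

Throughout this section $f$ satisfies (A1)–(A4).

**Lemma 2**

*(a) Fix $z$, the characteristics and all reports but that of agent $i$, and write $f_i(v)$ for his trade when he reports $v$. Then $H(v)=v\cdot f_i(v)$ is convex, $C^1$ and homogeneous of degree one, and $\nabla H=f_i$.*

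*(b) Multiplying a report by a positive number changes nobody's trade.*

*(c) If $c_i=c_j$, then $v_i\cdot f_i(L,z)\ge v_i\cdot f_j(L,z)$.*

**Proof** (a) By (A4), $H(v)=\max_{v'}v\cdot f_i(v')$, which is convex and homogeneous. (A4) also gives
$$
0\le H(v')-H(v)-(v'-v)\cdot f_i(v)\le(v'-v)\cdot\big(f_i(v')-f_i(v)\big).
$$
By (A1), the last term is $o(\|v'-v\|)$.

(b) By (a), the agent's own trade is unchanged. So are the other trades, by feasibility if $n=2$ and by (A3) otherwise.

(c) By (A3) we may restrict attention to the pair $\{i,j\}$, with inflow $f_i+f_j$. By reporting $v_j$, agent $i$ would obtain half of this inflow. Now apply (A4). ■

The next two lemmas are standard. The second is a form of Pexider's equation.

**Lemma 3** *If $\alpha,\gamma:\mathbb R^m\to\mathbb R^m$ are continuous and $\gamma\circ\alpha$ is the identity, then so is $\alpha\circ\gamma$.*

**Proof** The map $\alpha$ is one-to-one, so its image is open by Brouwer's theorem on invariance of domain. This image equals the closed set $\{t\mid\alpha(\gamma(t))=t\}$. It is therefore all of $\mathbb R^m$. ■

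**Lemma 4** *Let $O\subset\mathbb R^m$ be open and convex, and let $a,b$ be linearly independent. Let $P_1,P_2:O\to\mathbb R$ be continuous. Suppose that $P_1(z)$ depends only on $a\cdot z$, $P_2(z)$ only on $b\cdot z$, and their sum only on $(a+b)\cdot z$. Then there is a number $\lambda$ such that $P_1(z)-\lambda a\cdot z$ and $P_2(z)-\lambda b\cdot z$ are constant.*

**Proof** Write $P_1(z)=p_1(a\cdot z)$ and $P_2(z)=p_2(b\cdot z)$. Moving $z$ in a direction $\xi$ with $a\cdot\xi=1$ and $b\cdot\xi=-1$ gives, for small $t$,
$$
p_1(a\cdot z+t)-p_1(a\cdot z)=p_2(b\cdot z)-p_2(b\cdot z-t).
$$
We can also vary $a\cdot z$ while keeping $b\cdot z$ fixed. Hence the small increments of $p_1$ are locally independent of their starting point. Being continuous, $p_1$ is affine. The displayed equation shows that $p_2$ is affine with the same slope. ■

For $v\in V$ and $x\in\mathbb R^m$, call the triple $(c,v,x)$ *sensitive* if
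$$
f_1((c,v'),(c,v),2x)\ne x
$$
for all $v'\in V\setminus\{v\}$ close enough to $v$.

**Lemma 5** *Let $v\in V$, and put $\Phi(z)=f_1((c,v),(c',w),z)$. Suppose that $(c,v,\Phi(z))$ is sensitive for every $z$ in an open convex set $O$. Then, on $O$, $v\cdot\Phi(z)$ depends only on $v\cdot z$.*

**Proof**

1. *Duplication.* Consider the list $(c,v),(c,v),(c',w),(c',w)$, and let $X(z)$ be the common trade of its first two agents. By (A2) and (A3), $X(z)=\Phi(z/2)$. It is therefore enough to prove the assertion for $X$ on $2O$.

   Delete the first agent, and let $Y(t)$ be the trade of the remaining agent $(c,v)$ when the three-agent list has inflow $t$. By (A3), $X(z)=Y(z-X(z))$. Thus $t\mapsto t+Y(t)$ is a left inverse of $z\mapsto z-X(z)$. Lemma 3 yields
   $$
   X(t+Y(t))=Y(t)\qquad\forall\, t\in\mathbb R^m. \tag{4}
   $$

2. *A misreport.* Fix $z\in2O$. In the four-agent list, let the first agent report $v'\in V$. Denote his trade by $x'$ and that of the second agent by $x''$, and put $\Delta=\Delta(v')=x'-x''$. By (A3), $x''=Y(z-x')$. Hence, by (4),
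   $$
   x''=X(z-\Delta). \tag{5}
   $$
   Lemma 2(c) gives $v\cdot\Delta\le0\le v'\cdot\Delta$. Let $Q$ be the orthogonal projection on $E$. Since $v'-v\in E$,
   $$
   0\le-v\cdot\Delta\le(v'-v)\cdot Q\Delta. \tag{6}
   $$
   By (A4), $v\cdot x'\le v\cdot X(z)$. Together with (5), this gives
   $$
   v\cdot X(z-\Delta)\le v\cdot X(z)-v\cdot\Delta. \tag{7}
   $$

3. *Misreports produce every direction.* Suppose that $Q\Delta(v')=0$. Then $\Delta$ is a multiple of $e$, and $v\cdot\Delta=0$ by (6), so $\Delta=0$. By (5), $x'=x''=X(z)$. By (A3) and sensitivity, this cannot happen for $v'\ne v$ close to $v$.

   Let $\varepsilon>0$, and take a sufficiently small closed ball in $V$, centered at $v$, of radius at most $\varepsilon$. On its boundary, $Q\Delta(v')\ne0$ and $(v'-v)\cdot Q\Delta(v')\ge0$. The linear homotopy between the continuous maps $v'\mapsto Q\Delta(v')$ and $v'\mapsto v'-v$ therefore has no zero on the boundary. So $Q\Delta$ has degree one at the origin, and its image of the ball contains a neighborhood of the origin in $E$.

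   Now let $v\cdot\tau=0$. For every small $t>0$, choose $v'$ in the ball with $Q\Delta(v')=-tQ\tau$. Then $-\Delta=t\tau+\eta e$, where $\eta=-v\cdot\Delta$. By (6) and (7),
   $$
   0\le\eta\le\varepsilon t\|\tau\|,\qquad v\cdot X(z+t\tau+\eta e)\le v\cdot X(z)+\eta. \tag{8}
   $$

4. *Integration.* Let $z_0$ and $z_0+\tau$ belong to $2O$, with $v\cdot\tau=0$. Take $\varepsilon$ so small that $z_0+t\tau+\eta e\in2O$ whenever $0\le t\le1$ and $0\le\eta\le\varepsilon\|\tau\|$.

   The pairs $(t,\eta)$ with $0\le t\le1$ that satisfy (8) for $z=z_0$ form a compact set containing $(0,0)$. Choose one with the largest $t$. If $t<1$, step 3 applied at $z_0+t\tau+\eta e$ produces a pair with a larger $t$. Hence $t=1$.

   Letting $\varepsilon\to0$, we obtain $v\cdot X(z_0+\tau)\le v\cdot X(z_0)$. Exchanging the two points gives equality. ■

For a fixed characteristic $c$, write $\phi(v,w,z)=f_1((c,v),(c,w),z)$. By (A2),
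$$
\phi(v,w,z)+\phi(w,v,z)=z,\qquad\phi(v,v,z)=z/2.
$$
If $U\subset V$ is open and convex, $\hat U$ denotes the open convex cone that it generates.

**Lemma 6** *Let $U\subset V$ and $O\subset\mathbb R^m$ be open and convex. Suppose that $(c,v,\phi(v,w,z))$ is sensitive for all $v,w\in U$ and $z\in O$. Then, for $v,w\in U$, the vector $\phi(v,w,z)-z/2$ does not depend on $z\in O$.*

**Proof** Let $v,w\in\hat U$. Apply Lemma 5 to each of the two agents, using Lemma 2(b). It shows that $H(v,w,z)=v\cdot\phi(v,w,z)$ depends on $z$ only through $v\cdot z$. It also shows that $w\cdot\phi(v,w,z)=w\cdot z-w\cdot\phi(w,v,z)$ depends on $z$ only through $w\cdot z$.

Suppose that $v$ and $w$ are not proportional. By Lemma 2(a), for $t>0$,
$$
H(v+tw,w,z)=H(v,w,z)+\int_0^t w\cdot\phi(v+rw,w,z)\,dr.
$$
Apply Lemma 4 with $a=v$ and $b=tw$. There is a number $\lambda$ such that, for $z,z'\in O$,
$$
\begin{aligned}
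H(v,w,z')-H(v,w,z)&=\lambda\, v\cdot(z'-z),\\
H(v+tw,w,z')-H(v+tw,w,z)&=\lambda\,(v+tw)\cdot(z'-z).
\end{aligned}
$$
The first equation shows that $\lambda$ does not depend on $t$. Divide the second by $t$ and let $t\to\infty$. By homogeneity and continuity, its left side tends to $w\cdot(z'-z)/2$. Hence $\lambda=1/2$.

The first equation, with $\lambda=1/2$, thus holds for every $v\in\hat U$, the case where $v$ is proportional to $w$ being immediate. Taking its gradient in $v$ proves the lemma. ■

**Proof of Theorem 1(a)** Sufficiency is Lemma 1. Assume (A1)–(A6), and shrink the set $U$ in (A6) so that it is convex. Every triple $(c_0,q,x)$ with $q\in U$ is sensitive. We call the agents $(c_0,q)$ with $q\in U$ *reference agents*.

1. *Two reference agents.* Apply Lemma 6 with $O=\mathbb R^m$, and then (A3). For $q,q'\in U$ there is a vector $d(q,q')$ such that, in every list containing $(c_0,q)$ and $(c_0,q')$ and for every inflow, the trade of the first minus the trade of the second equals $d(q,q')$.

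2. *A reference agent and an arbitrary agent.* Fix $(c,w)$, and put $\Phi_q(t)=f_1((c_0,q),(c,w),t)$. In the list $(c_0,q),(c_0,q'),(c,w)$ with inflow $z$, the trades have the form $x,\ x-d,\ y$, where $d=d(q,q')$. Put $t=x+y$. By (A3),
   $$
   x=\Phi_q(t),\qquad x-d=\Phi_{q'}(t-d),\qquad z=t+\Phi_q(t)-d.
   $$
   The last equation provides a continuous left inverse of the map $z\mapsto t$. By Lemma 3, $t$ takes every value. Therefore
   $$
   \Phi_q(t)=\Phi_{q'}(t-d)+d\qquad\forall\, t\in\mathbb R^m.
   $$
   Lemma 5, applied to $\Phi_{q'}$, now shows that $q'\cdot\Phi_q(t)$ depends only on $q'\cdot t$. This holds for every $q'\in U$, and hence for every $q'\in\hat U$.

   Apply Lemma 4 to $a\cdot\Phi_q$ and $b\cdot\Phi_q$, for independent $a,b\in\hat U$. We find a single number $\lambda$ such that $a\cdot(\Phi_q(t)-\lambda t)$ is constant in $t$ for all $a\in\hat U$. Thus
   $$
   \Phi_q(t)=\lambda t+\Psi_c(q,w).
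   $$
   By (A5), $\Psi_c(q,w)=0$ exactly when $q$ and $w$ are proportional.

3. *The share $\lambda$ depends only on $c$.* Suppose that two reports $q,q'\in U$ gave different shares $\lambda,\lambda'$ against the same agent $(c,w)$. The gain to an agent with gradient $q$ from reporting $q'$ would be $(\lambda'-\lambda)\,q\cdot t$ plus a constant. This is positive for some $t$, contrary to (A4). The same argument for the second agent shows that $\lambda$ does not depend on $w$. Write it as $\lambda_c$, and note that $\lambda_{c_0}=1/2$.

   By (A3), the trades $x$ of $(c_0,q)$ and $y$ of $(c,w)$ satisfy, in any list containing both,
   $$
   (1-\lambda_c)\,x-\lambda_c\,y=\Psi_c(q,w). \tag{9}
   $$
   Let $q\ne q'$ belong to $U$. If $\lambda_c=0$, the list $(c_0,q),(c,q),(c,q')$ gives $\Psi_c(q,q')=\Psi_c(q,q)=0$. If $\lambda_c=1$, the list $(c_0,q),(c_0,q'),(c,q)$ gives $\Psi_c(q',q)=\Psi_c(q,q)=0$. Both conclusions contradict (A5). Hence $\lambda_c\notin\{0,1\}$.

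4. *Arbitrary lists.* Fix $q_0\in U$, and define
   $$
   \beta(c)=\frac{1-\lambda_c}{\lambda_c}\ne0,\qquad G_c(w)=-\frac{\Psi_c(q_0,w)}{\lambda_c}.
   $$
   In particular $\beta(c_0)=1$. Given a list $L$, put $\beta_L=\sum_j\beta(c_j)$ and $G_L=\sum_jG_{c_j}(v_j)$.

   Add the agent $(c_0,q_0)$ to $L$, and call his trade $x$. By (9), agent $i$ receives $\beta(c_i)x+G_{c_i}(v_i)$. The inflow of the enlarged list is then $(1+\beta_L)x+G_L$. Since this inflow is arbitrary, $1+\beta_L\ne0$ and $x$ takes every value. By (A3),
   $$
   f_i(L,\beta_Lx+G_L)=\beta(c_i)\,x+G_{c_i}(v_i)\qquad\forall\, x\in\mathbb R^m. \tag{10}
   $$
   The right side is not constant in $x$, so $\beta_L\ne0$.

   Put $g=G_{c_0}$. By (A5), the pair $(c_0,w),(c,w)$ does not trade when its inflow is zero. In (10) this means $x=-g(w)$ and $G_c(w)=\beta(c)g(w)$. Hence (10) is formula (3), with $s=-x$.

5. *Convexity and signs.* For two agents with characteristic $c_0$ and zero inflow, $f_1=(g(v)-g(w))/2$. By Lemma 2(a), $g$ is the gradient of a $C^1$ convex function $h$, homogeneous of degree one. By (A5), $g$ is one-to-one on $V$. So $h$ is a normalizing function.

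   Suppose that $\beta(c)<0$. Form a list with one agent of characteristic $c$ and enough agents of characteristic $c_0$ to make $\beta_L>0$. In the first agent's trade, $g(v_1)$ has the negative coefficient $\beta(c)(1-\beta(c)/\beta_L)$. By (2) he gains from any report that is not proportional to his gradient, contrary to (A4). All weights are therefore positive. ■

**Proof of Theorem 1(b)** Sufficiency follows from Lemma 1. Let $f$ be $C^1$ and satisfy (A2)–(A5). It is enough to prove (A6). Part (a) then applies, and the formula for two agents shows that $g$ is $C^1$. Fix any $c\in C$.

1. *Zero inflow.* Let $\psi(v,w)=\phi(v,w,0)=-\psi(w,v)$. By Lemma 2(a), $\psi$ is a gradient in $w$. It is also the gradient in $v$ of a function homogeneous of degree one. Hence
   $$
   \partial_{w_k}\psi_l=\partial_{w_l}\psi_k,\qquad\sum_kv_k\,\partial_{v_j}\psi_k=0.
   $$
   It follows that, in the sense of distributions on $\Omega\times\Omega$,
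   $$
   \sum_kv_k\,\partial_{w_k}\big(\partial_{v_j}\psi_l\big)=\partial_{w_l}\Big(\sum_kv_k\,\partial_{v_j}\psi_k\Big)=0.
   $$
   Write $D_1$ for differentiation in the first argument. The continuous matrix $D_1\psi$ is thus constant along each half-line $t\mapsto(v,w+tv)$, $t\ge0$. It is also homogeneous of degree zero in its second argument. Letting $t\to\infty$ gives $D_1\psi(v,w)=D_1\psi(v,v)$.

   Fix $w_0$. Then $\psi(v,w)-\psi(v,w_0)$ does not depend on $v$. Evaluating it at $v=w$ gives
   $$
   \psi(v,w)=\psi(v,w_0)-\psi(w,w_0).
   $$
   By (A5), $\psi(\cdot,w_0)$ is one-to-one on $V$. Near a point of $V$ where its derivative has maximal rank, the rank is constant. By the constant rank theorem, that rank must be $m-1$.

2. *Arbitrary inflow.* Let $A(v,x)$ be the restriction of $D_1\phi(v,v,2x)$ to $E$. Call $(v,x)\in V\times\mathbb R^m$ *regular* if $A(v,x)$ is one-to-one. The regular pairs form an open set, and if $(v,x)$ is regular then $(c,v,x)$ is sensitive. By step 1, $(v,0)$ is regular for all $v$ in some nonempty open convex set $U\subset V$.

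   Let $(v,x)$ be regular. By continuity, the hypothesis of Lemma 6 holds on small convex neighborhoods of $v$ and of $2x$. That lemma shows that $A(v,\cdot)$ is constant near $x$.

   For $v\in U$, the set $\{x\mid A(v,x)=A(v,0)\}$ is therefore open. It is also closed and nonempty, so it equals $\mathbb R^m$. Lemma 6 now applies to $U$ and $O=\mathbb R^m$, and gives
   $$
   \phi(v,w,z)=z/2+\psi(v,w)\qquad\forall\, v,w\in U,\ \forall\, z\in\mathbb R^m.
   $$
   Together with (A5), this is (A6). ■

## 5. Strategy-proof market-clearing processes as gradient processes

Theorem 1 imposes the incentive condition on groups that trade with the outside. We now consider closed economies only, and agents who differ only in their reports. A center announces a signal, each agent responds with a trade, and the center chooses the signal at which the trades balance. The signal need not be a price vector.

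Formally, a *clearing mechanism* consists of a connected finite-dimensional $C^1$ manifold $S$ of signals and a $C^1$ response function $F:\Omega\times S\to\mathbb R^m$, homogeneous of degree zero in the report. The same $F$ is used for every number of agents. In this section a *profile* is a sequence $(v_1,\dots,v_n)$ of $n\ge2$ reports that are not all proportional. When all reports are proportional, there is no trade.

A signal $s$ *clears* a profile if $\sum_iF(v_i,s)=0$. The mechanism is *regular* if the following conditions hold.

**(B1)** Each profile is cleared by exactly one signal. This signal is a $C^1$ function of the profile, and the Jacobian $\sum_iD_sF(v_i,s)$ is one-to-one there.

**(B2)** $D_vF$ has rank $m-1$ everywhere.

**(B3)** Each signal clears some profile.

The mechanism is *locally strategy-proof* if its trades satisfy the inequality in (A4), with $z=0$, for every $n\ge2$. An agent who changes his report takes account of his effect on the signal.

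Both of Malinvaud's processes are of this kind. For M70, $F(v,s)=v/\|v\|-s$, and the signal is the average normalized gradient. For MDP with equal surplus shares, let $\pi=(v_2/v_1,\dots,v_m/v_1)$ be the vector of marginal rates of substitution. The signal is a pair $(p,r)$, and the responses for the first commodity and for the others are

$$
F_1=r-\pi\cdot(\pi-p),\qquad(F_2,\dots,F_m)=\pi-p. \tag{11}
$$

Market clearing gives $p=\bar\pi$ and $r=\Sigma/n$, where
$$
\bar\pi=\frac1n\sum_j\pi_j,\qquad\Sigma=\sum_j\|\pi_j-\bar\pi\|^2.
$$

**Theorem 2** *A regular clearing mechanism is locally strategy-proof if and only if*
$$
F(v,s)=\nabla h(v)-\theta(s)
$$
*for some $C^2$ normalizing function $h$ and some map $\theta:S\to\mathbb R^m$. In that case $S$ has dimension $m$, and the mechanism generates the process (1) with all weights equal to one.*

**Proof** If $F$ has this form, market clearing gives $\theta(s)=\frac1n\sum_j\nabla h(v_j)$, and Lemma 1 applies.

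Conversely, let the mechanism be locally strategy-proof. Fix a signal $s$ and local coordinates around it. Write $A(v)=D_vF(v,s)$ and $B(v)=D_sF(v,s)$.

1. *First order conditions.* Let $s$ clear $(v_1,\dots,v_n)$, and put $J=\sum_jB(v_j)$. When agent $i$ moves his report in the direction $\xi$, the derivative $\sigma$ of the signal satisfies $A(v_i)\xi+J\sigma=0$.

   The same signal clears the profile in which every agent is duplicated. There the Jacobian is $2J$, so the derivative of the signal with respect to one agent's report is $\sigma/2$. Truth is optimal in both profiles, so
   $$
   v_i\cdot\big(A(v_i)\xi+B(v_i)\sigma\big)=0=v_i\cdot\big(A(v_i)\xi+\tfrac12B(v_i)\sigma\big).
   $$
   Hence $v_i\cdot A(v_i)\xi=0$ and $v_i\cdot B(v_i)\sigma=0$.

   By (B2), the range of $A(v_i)$ is the hyperplane $v_i^\perp$. All these hyperplanes lie in the range of $J$, and two of them are distinct. Thus $J$ is invertible and $\dim S=m$. Moreover $v_i^{\top}B(v_i)J^{-1}$ vanishes on $v_i^\perp$, which means that
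   $$
   v_i^{\top}B(v_i)\ \text{ is a multiple of }\ v_i^{\top}J. \tag{12}
   $$

2. *Completion of profiles.* By (B3), $s$ clears some profile. By step 1, the map $(v_1,\dots,v_n)\mapsto\sum_iF(v_i,s)$ is a submersion there. Nearby profiles therefore produce all sums in a ball around the origin. By replication, every vector of $\mathbb R^m$ is the sum of the responses to $s$ of some profile. Consequently any finite sequence of reports can be completed to a profile cleared by $s$.

   It follows that $A(v)$ has range $v^\perp$ for every $v$. This holds at every signal, so $F=\nabla_vH$, where $H(v,s)=v\cdot F(v,s)$. Put $b(v)=D_sH(v,s)=v^{\top}B(v)$. Since $D_s\nabla_vH$ is continuous, Schwarz's theorem shows that $b$ is $C^1$ and that
   $$
   B_{kl}(v)=\partial b_l(v)/\partial v_k. \tag{13}
   $$

3. *All Jacobians at $s$ are proportional.* The function $b$ is not identically zero, by (13) and the invertibility of $J$. Choose $m+1$ reports at which $b\ne0$, any $m$ of them linearly independent. Complete them to a profile cleared by $s$. Change the coordinates on $S$ so that the Jacobian of this profile is the identity $I$.

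   Let $J$ be the Jacobian of any profile cleared by $s$. The union of the two profiles is cleared by $s$ and has Jacobian $I+J$. Apply (12) to the first profile and to the union. Each of the $m+1$ chosen reports is then a left eigenvector of $I+J$. Since any $m$ of them are independent, $I+J$ is a scalar matrix, and so is $J$.

   By (12) and step 2, $b(v)=\gamma(v)v^{\top}$ for all $v$, where $\gamma$ is $C^1$ and homogeneous of degree zero. By (13),
   $$
   B(v)=\gamma(v)I+M(v),\qquad M(v)=\nabla\gamma(v)\,v^{\top}.
   $$
   The trace of $M(v)$ is $v\cdot\nabla\gamma(v)=0$. For any profile cleared by $s$, the matrix $\sum_iM(v_i)$ is thus scalar and has trace zero. Hence it vanishes.

4. *The function $\gamma$ is constant.* Two sequences of reports with the same sum $\sum_iF(v_i,s)$ can be completed by the same profile. By step 3, they have the same sum $\sum_iM(v_i)$. The second sum is therefore a function $\Lambda$ of the first. By step 2, $\Lambda$ is defined on all of $\mathbb R^m$ and is bounded near the origin. It is additive, and hence linear. In particular,
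   $$
   M(v)=\Lambda(F(v,s)).
   $$

   There is a report $v$ with $H(v,s)\ne0$. Otherwise $F(\cdot,s)$ would vanish, contrary to (B2). At such a report $F(v,s)\notin v^\perp$, so the map $(t,v')\mapsto tF(v',s)$ is a submersion at $(1,v)$. Thus $\Lambda(\xi)$ has rank at most one for all $\xi$ in an open set. Its $2\times2$ minors are polynomials in $\xi$, so the same is true for every $\xi$.

   In particular, $\nabla\gamma(v)v^{\top}+\nabla\gamma(w)w^{\top}$ has rank at most one for all $v,w$. If $v$ and $w$ are independent, this makes $\nabla\gamma(v)$ and $\nabla\gamma(w)$ collinear. Suppose that $\nabla\gamma(v)\ne0$. For all $w$ near $v$ and not proportional to it, $\nabla\gamma(w)$ is then a nonzero multiple of $\nabla\gamma(v)$. Since $w\cdot\nabla\gamma(w)=0$, the vector $\nabla\gamma(v)$ is orthogonal to an open set. This is a contradiction, so $\gamma$ is constant.

5. *Conclusion.* We have shown that, at every signal, $D_sF(v,s)$ does not depend on $v$. Since $S$ is connected, $F(v,s)=g(v)-\theta(s)$ for some $C^1$ maps $g$ and $\theta$.

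   With two agents, the first trade is $(g(v)-g(w))/2$. The argument of Lemma 2(a) gives $g=\nabla h$, with $h$ convex, homogeneous of degree one and $C^2$. By (B2), the kernel of the Hessian of $h$ at $v$ is the line through $v$. The Hessian is therefore positive definite on $E$, and $g$ is one-to-one on $V$. ■

In particular, no regular mechanism whose signal consists only of the $m-1$ relative prices is locally strategy-proof. One more dimension is enough. The signal must then act by translating a fixed set, each agent choosing his best trade in $K-\theta(s)$.

## 6. The "M70" process, the "MDP" process, and a process free of units

Theorem 1 reduces the choice of a process to the choice of $h$ and $\beta$. In this section, an *admissible* rule is one that satisfies the conditions of either part of that theorem. In the first two corollaries $C$ has a single element, so we may take $\beta=1$.

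**Corollary 1** *Suppose that an admissible rule, at zero inflow, commutes with every orthogonal transformation that keeps the reports in $\Omega$. Then its process is M70, up to a constant speed $\kappa>0$:*
$$
\dot x_i=\kappa\left(\frac{\nabla u_i}{\|\nabla u_i\|}-\frac1n\sum_j\frac{\nabla u_j}{\|\nabla u_j\|}\right).
$$

**Proof** Let $v\ne w$ be unit vectors in $\Omega$, and let $R$ be the reflection that exchanges them. For two agents, invariance gives $R(g(v)-g(w))=g(w)-g(v)$. Hence $g(v)-g(w)=\kappa(v,w)(v-w)$ for some number $\kappa(v,w)$.

Three distinct points of a sphere are never collinear. Adding these relations around a triangle therefore shows that $\kappa$ is constant. It is positive by (2). ■

The MDP process moves the commodities $k\ge2$ according to $\pi_i-\bar\pi$. It then gives agent $i$ a share $\delta_i$ of the surplus $\Sigma$ in the first commodity:

$$
(\dot x_{i2},\dots,\dot x_{im})=\pi_i-\bar\pi,\qquad\dot x_{i1}=-\pi_i\cdot(\pi_i-\bar\pi)+\delta_i\Sigma. \tag{14}
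$$

The shares are usually constants chosen by the planner. Under our conditions they are determined by the reports.

**Corollary 2** *Exactly one admissible rule generates the first equation of (14). It satisfies the second equation with*
$$
\delta_i=\frac1{2n}+\frac{\|\pi_i-\bar\pi\|^2}{2\Sigma}\qquad(\Sigma>0).
$$

**Proof** The first equation holds if and only if $g_k(v)-v_k/v_1$ is constant for every $k\ge2$. By homogeneity, this means that, up to a linear function,
$$
h(v)=\frac{v_2^2+\dots+v_m^2}{2v_1}.
$$
This is a normalizing function, with $g_1(v)=-\|\pi\|^2/2$. Substitution in (3) gives
$$
\dot x_{i1}+\pi_i\cdot(\pi_i-\bar\pi)=\frac1{2n}\sum_j\|\pi_i-\pi_j\|^2=\frac12\|\pi_i-\bar\pi\|^2+\frac{\Sigma}{2n}.\qquad\blacksquare
$$

Thus half of the surplus is divided equally, and half in proportion to each agent's contribution to it.

Both processes change when a commodity is measured in other units. This dependence can be removed by using holdings as characteristics, so let $C=\Omega$. Say that a rule is *free of units* if
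$$
f_i\big((Dx_j,D^{-1}v_j)_j,\,Dz\big)=D\,f_i\big((x_j,v_j)_j,\,z\big)
$$
for every diagonal matrix $D$ with positive diagonal entries. Say that it *treats commodities alike* if it commutes with their permutations. Let $\Gamma(a)=(a_1\cdots a_m)^{1/m}$, and write $u_{ik}=\partial u_i/\partial x_{ik}$.

**Corollary 3** *The admissible rules that are free of units and treat commodities alike are exactly those given by $\beta=\Gamma$ and $h=-\kappa m\Gamma$, with $\kappa>0$. Their process is*

$$
\dot x_{ik}=\kappa\,\Gamma(x_i)\left(\frac{\sum_j\Gamma(x_j)\,\Gamma(\nabla u_j)/u_{jk}}{\sum_j\Gamma(x_j)}-\frac{\Gamma(\nabla u_i)}{u_{ik}}\right). \tag{15}
$$

**Proof** The function $\Gamma$ is concave, homogeneous of degree one, and strictly concave on $V$. So $-\kappa m\Gamma$ is a normalizing function. The two invariance properties follow by substitution.

Conversely, let an admissible rule have these properties. Normalize $\beta(e)=1$ and $g(e)=0$, and write $av$ for the coordinatewise product of two vectors. Comparing the coefficients of $z$ in (3) shows that $\beta(ax)=\beta(a)\beta(x)$, and that $\beta$ is a symmetric function.

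Now take two agents who hold $e$ and report $v$ and $e$, with zero inflow. Invariance under $D=\operatorname{diag}(a)^{-1}$ gives

$$
g_k(av)-g_k(a)=\frac{\beta(a)}{a_k}\,g_k(v). \tag{16}
$$

Since $g$ is homogeneous of degree zero and does not vanish identically, the choice $a=te$ gives $\beta(te)=t$. A positive symmetric multiplicative function with this property equals $\Gamma$.

Put $\rho_k(a)=\Gamma(a)/a_k$. Exchanging $a$ and $v$ in (16) and subtracting, we obtain
$$
g_k(a)\,\big(1-\rho_k(v)\big)=g_k(v)\,\big(1-\rho_k(a)\big).
$$
Hence $g_k=\kappa_k(1-\rho_k)$ for some constant $\kappa_k$. These constants are equal, because commodities are treated alike. Therefore $h(v)=\kappa(e\cdot v-m\Gamma(v))$, and $\kappa>0$ by (2). ■

The process (15) requires no numeraire, no metric and no distributional parameter. Under (i)–(iii), Proposition 1 shows that it has a unique solution, which converges to a Pareto efficient allocation.

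## 7. Concluding remarks

None of the conditions (A3), (A4) and (A5) can be omitted from Theorem 1(b).

- Equal division of the inflow satisfies all the conditions except (A5).
- The responses (11), with $(p,r)$ chosen to make the trades sum to $z$, satisfy all except (A4). That (A4) fails follows from Corollary 2.
- For (A3), we adapt the change of speed introduced by Fujigaki and Sato (1981). Multiply the trades (14), with $\delta_i=1/n$, by $\Sigma^{(n-2)/2}$, and add $z/n$. Apart from the term $z/n$, a truthful agent gains $\Sigma^{n/2}/n$ units of the first commodity. This gain is convex in $\pi_i$, and its gradient is his trade in the other commodities, so (A4) holds. The rule is $C^1$ and satisfies (A2) and (A5), but it is not of the form (3).

The last example also shows why Theorem 2 uses one response function for all population sizes. We do not know whether (A6) can be dropped for rules that are only continuous.

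The incentive condition is local. It concerns agents who maximize the current growth of their utility, and it does not exclude gains from steering a whole trajectory. There is thus no conflict with Hurwicz's theorem.

Finally, d'Aspremont and Tulkens set M70 and MDP apart from direct welfare maximization on two grounds: every agent gains along the way, and only marginal rates of substitution need be known. Neither property is assumed in Theorem 1. Both follow from its conditions, as does the gradient projection itself.
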